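# Does Splitting a Model Hide Its Owner? Sharp Privacy Thresholds for Layer-wise Model Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Model Recombination (FedMR) cannot use secure aggregation, so it lets clients pass individual layers among themselves before uploading. We determine how often this exchange must be repeated against a server that sees the traffic and can tell which layers belong together. Let there be $K$ clients and $n$ layers, with $n\to\infty$ at most polynomially in $K$. The fraction of models that can be traced to their owners drops from $1-o(1)$ to $o(1)$ at
$$\max\{(\log K)/h,\ \log(nK)/\gamma\}$$
passes, for explicit constants $h$ and $\gamma$. The two terms come from two different attacks, and no other attack does better. The mechanism becomes indistinguishable from a trusted shuffler only later, around $\log(nK^2)/\gamma$ passes, with a bounded window and a Gaussian limit profile. In contrast, exchanging whole models defeats tracing in a number of passes independent of $K$.

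**Keywords:** Federated Learning, Model Recombination, Traffic Analysis, Cutoff

## 1 Introduction

Federated Learning (FL) usually protects client updates by secure aggregation [2], which reveals only their sum. FedMR, proposed by Hu et al. [1], replaces aggregation with layer-wise shuffling, so its server needs the individual layers. To compensate, Appendix B of [1] introduces a *secure model recombination* mechanism. Clients send some of their layers to peers, and each peer answers with a random layer from the corresponding buffer. Hu et al. argue informally that this exchange, which may be repeated, obscures where the layers came from.

The mechanism has two features that this argument does not address. First, the server can often see who sends to whom, for instance because it relays the messages. Second, the $n$ layers of a model start at one client and travel independently, so each is a separate clue to the same secret. This leads to our question: *how many passes hide the owner of a model, and does splitting the model into layers help or hurt?*

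Our contributions are the following.

- We find the exact first-order threshold for tracing models to their owners, and prove that the transition is all-or-nothing (Theorem 1).
- We give two attacks that together attain it. The optimal one changes at $n=K^{\gamma/h-1}$, roughly $\sqrt K$. For deeper models, a polynomial-time attack identifies every owner up to the threshold.
- We find the exact limiting distance between the mechanism and a trusted shuffler (Theorem 2).
- We show that whole-model exchange limits the traced fraction to $\epsilon+1/K$ after $O(\log(1/\epsilon))$ passes (Proposition 3). Against this server, splitting therefore hurts.

## 2 Related Work

Earlier work falls into three groups.

*Fragment-based FL defenses* shuffle layers through a proxy [3], route model fragments through a mix network [4], or shuffle individual parameters [5]. They use mechanisms different from the exchange in [1].

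*Shuffles with a public schedule* go back to Rackoff and Simon [6], who showed that polylogarithmically many rounds resist traffic analysis. Czumaj [7] constructed switching networks of depth $O(\log^2K)$ that mix a whole permutation. Closest to Theorem 2 is Mironov [8], who shows that $2K\log K+O(K)$ publicly chosen random switches suffice, giving depth $O(\log K)$. Logarithmic depth has also been obtained for the Thorp shuffle [9]. These results concern the uniformity of one permutation and do not give a threshold for recovering a secret shared by many permutations. With a hidden schedule, the process is a conjugacy-invariant walk of the kind studied in [10, 11, 12]. The conditional position of a single item is a block averaging process [13].

*Disclosure attacks* [14, 15] combine repeated observations of an anonymity system, and our score attack belongs to this family. Recovery of a hidden matching from correlated records is studied in [16]. There the records are independent given the matching. Here the routes of different clients constrain one another, and this dependence produces the term $(\log K)/h$.

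Our proofs use the Fourier method of Diaconis and Shahshahani [10] and a fractional-moment argument in the style of Biggins [18]. We claim no novelty for the second-moment identity (4). To our knowledge, both thresholds are new, and the FedMR exchange has not been analyzed before.

## 3 Motivation

### 3.1 Intuition

**Layers can be linked.** Suppose the clients take one gradient step from the same bias-free, fully connected ReLU network. Rescaling invariance [17] gives, at every hidden unit,
$$\langle w_{\rm in},\Delta w_{\rm in}\rangle=\langle w_{\rm out},\Delta w_{\rm out}\rangle .$$
The left side can be computed from one uploaded layer and the right side from the next. When these fingerprints differ between clients, the server can reassemble the models, and only their owners remain hidden.

**There are two sources of evidence.** The following heuristics explain the formula, and the proofs are in the appendix.

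A pass injects about $hK$ nats of hidden randomness into each layer, while a uniform permutation needs about $K\log K$. Before $(\log K)/h$ passes, each layer therefore rules out almost all assignments of models to clients.

After that time, each layer still carries about $Ke^{-\gamma t}$ nats about each owner, where $t$ is the number of passes. Summed over $n$ layers, this identifies the owner until $t\approx\log(nK)/\gamma$. Summed also over the $K$ owners, it remains detectable until $t\approx\log(nK^2)/\gamma$.

## 4 Tracing Approach

### 4.1 Overview of the Mechanism

The sampling distributions are left open in [1], and we take independent uniform choices. Fix $p\in(0,1]$. One *pass* acts on each layer independently, in two steps.

- **Step 1 (Sending).** Each client independently chooses a host for its layer. The host is the client itself with probability $1-p$, and otherwise a uniformly random other client.
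- **Step 2 (Returning).** Each host deals its buffer, in uniformly random order, back to the clients that chose it.

Clients with the same host form a *block*. A pass thus draws a partition $\mathcal P$ of $[K]$ and applies a uniform element $\sigma$ of the group $S_{\mathcal P}$ of permutations preserving each block. After $t$ passes, layer $l$ has undergone a permutation $\pi_l=\sigma_t\cdots\sigma_1$.

Let $\tau(k)$ be the owner of model $k$, where $\tau$ is uniform on $S_K$. Layer $l$ of this model is uploaded by client $y_l(k)$, where $y_l=\pi_l\tau$.

### 4.2 Implementation of the Attacks

For one layer, let $\Pi_s$ be the $K\times K$ matrix that averages over the blocks of pass $s$. Define
$$M=\Pi_1\cdots\Pi_t,\qquad a_{ij}=KM_{ij}-1,\qquad \Omega=S_{\mathcal P_t}\cdots S_{\mathcal P_1}.$$
Given the traffic, $M_{ij}$ is the probability that $\pi(i)=j$, and $\Omega$ is the set of possible values of $\pi$.

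**Consistency attack.** Output any $\hat\tau\in S_K$ such that $y_l\hat\tau^{-1}\in\Omega_l$ for all $l$.

**Score attack.** Assign model $k$ to the client $i$ that maximizes
$$\sum_{l=1}^n\min\{a^{(l)}_{i,y_l(k)},\,1\}.$$
This takes $O(ntK^2)$ arithmetic operations.

The server may first simulate additional passes on its own. An attack that works after $t$ passes therefore also works after fewer.

### 4.3 Threshold Analysis

**Assumption 4.1.** The server's view consists of all host choices (the *traffic*) and $y_1,\dots,y_n$. It does not see the order in which hosts deal their buffers.

**Assumption 4.2.** As $K\to\infty$, we have $n\to\infty$ and $\log n/\log K\to\alpha\in[0,\infty)$.

The limiting load of a host is the independent sum $D=\mathrm{Bernoulli}(1-p)+\mathrm{Poisson}(p)$. With natural logarithms, put
$$\beta=\mathbb P(D\ge1)=1-pe^{-p},\qquad \gamma=-\log\beta,\qquad h=\mathbb E\log D!\,.$$

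**Lemma 4.3.** *Let $h'=\mathbb E[\log D\mid D\ge1]$ and $G_b(x)=\sum_{i=0}^b(1-x)^{b-i}x^i/i!$. For every $p\in(0,1]$:*

1. *$\mathbb E\log G_D(x)\le-hx$ for all $x\in[0,1]$;*
2. *$\gamma/2<h<\gamma$;*
3. *$h<h'$.*

**Theorem 1 (Tracing threshold).** *Let Assumptions 4.1 and 4.2 hold, let $t/\log K\to c<\infty$, and put*
$$c^\star=\max\Big\{\frac1h,\ \frac{1+\alpha}{\gamma}\Big\}.$$

1. *If $c<1/h$, the consistency attack finds the owners of a $1-o(1)$ fraction of the models, with probability $1-o(1)$.*
2. *If $\alpha>\gamma/h-1$ and $c<c^\star$, the score attack, with simulated passes if needed, finds all owners with probability $1-o(1)$.*
3. *If $c>c^\star$, every attack finds the owners of an expected $o(1)$ fraction of the models.*

Parts 1 and 2 together cover every $c<c^\star$.

A *trusted shuffler* makes $y_1,\dots,y_n$ uniform and independent of each other, of $\tau$, and of the traffic. Let $d(t)$ be the total variation distance between this ideal view and the real view for a fixed $\tau$. It does not depend on $\tau$.

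**Theorem 2 (Secrecy threshold).** *Let Assumptions 4.1 and 4.2 hold, and let $\Phi$ be the standard normal distribution function. If $nK^2\beta^t\to\theta\in[0,\infty]$, then*
$$d(t)\longrightarrow2\Phi(\sqrt\theta/2)-1 .$$

All proofs are in Appendix A.

## 5 Discussions

### 5.1 Size of the Thresholds

| $p$ | $1/h$ | $1/\gamma$ | crossover $\gamma/h-1$ |
|---|---|---|---|
| $1$ | 3.28 | 2.18 | 0.50 |
| $1/2$ | 4.20 | 2.77 | 0.52 |

For $p=1$, tracing succeeds until $3.28\log K$ passes throughout the range $1\ll n\le\sqrt K$. For $n=K$, it succeeds until $4.36\log K$ passes, and secrecy requires $6.54\log K$. Since $1/h<2/\gamma$, there is always a range in which tracing fails but the mechanism is still distinguishable from a trusted shuffler.

### 5.2 Privacy of Whole-Model Exchange

**Proposition 3.** *Suppose all layers share the same hosts and dealing orders. For all $K\ge2$ and all $n,t$, every attack finds an expected fraction at most $1/K+\beta_K^{t/2}$ of the owners. Here $\beta_K<1$ depends only on $K$ and $p$, and $\beta_K\to\beta$.*

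This variant has the same expected communication volume per pass. The server can still recombine the layers after upload, so training is unchanged. The server receives intact anonymous models, but a server that can link layers has those already.

### 5.3 Limitations

The theorems are asymptotic and assume that no client colludes with the server. The attacks require linkable layers, whereas the privacy guarantees also hold against a server that cannot link them. If the weights themselves identify a client, no shuffler prevents tracing. The consistency attack uses exhaustive search, and we do not know whether $c^\star$ can be attained efficiently when $\alpha<\gamma/h-1$.

## 6 Conclusion

Secure model recombination has two separate thresholds against a server that observes traffic and links layers. Tracing stops at $\max\{(\log K)/h,\log(nK)/\gamma\}$ passes, and full secrecy begins at $\log(nK^2)/\gamma$ passes. The first threshold grows with $K$ only because the layers travel separately.

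## Appendix A. Proof of the Thresholds

### A.1 Notations

Write $w=K\beta^t$ and $z=K^2\beta^t$. Constants $C$ do not depend on $K$. Unless stated otherwise, $t/\log K\to c<\infty$.

**Typical block sizes.** Let a partition have $N$ blocks, of which $N_j$ have size $j$. Call it *typical* if no block is larger than $\log K$ and $|N_j/K-\mathbb P(D=j)|\le K^{-1/3}$ for $1\le j\le\log K$.

The load of a host is $\mathrm{Bernoulli}(1-p)+\mathrm{Bin}(K-1,p/(K-1))$. It is within $O(1/K)$ of $D$ in total variation, and exceeds $\log K$ with probability at most $1/\lfloor\log K\rfloor!$. Together with the bounded differences inequality, this shows that a partition is typical with probability $1-K^{-\omega(1)}$. Hence all $nt$ partitions are typical with probability $1-o(1)$.

In A.3–A.5 we condition on any typical collection of block sizes, and all estimates are uniform in that collection. The partitions are then independent, and each is uniform among those with its block sizes. Whenever $|f(j)|\le j^3$,
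$$\frac1K\sum_{B\in\mathcal P}f(|B|)=\mathbb E[f(D);D\ge1]+O(K^{-1/4}).\tag{1}$$
In particular, the products of $N/K$ and of $(N-1)/(K-1)$ over the passes are both $(1+o(1))\beta^t$.

**Probabilistic tools.** We use three standard inequalities.

- The spectral gap of random transpositions [10] gives, for uniform $\pi\in S_K$,
$$\operatorname{Var}F(\pi)\le\frac1{4K}\sum_{i,k}\mathbb E\big(F(\pi\circ(i\,k))-F(\pi)\big)^2.\tag{2}$$
- A convex function of a sample sum has no larger mean without replacement than with replacement [20].
- For a martingale and $1\le u\le2$, $\mathbb E|W_t-W_0|^u\le2\sum_{s<t}\mathbb E|W_{s+1}-W_s|^u$ [21].

**Representations.** See [19] for the standard facts used below. For $\lambda\vdash K$, let $d_\lambda$ and $\chi_\lambda$ be the dimension and character of the irreducible representation. Its average over $S_{\mathcal P}$ is an orthogonal projection. By Young's rule, the rank of this projection is the number of semistandard tableaux of shape $\lambda$ whose content is the list of block sizes.

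Write this rank as $d_\lambda\beta_\lambda$. By Schur's lemma, the projection has mean $\beta_\lambda I$. Let $\Lambda_\lambda$ be the product of $\beta_\lambda$ over the passes of one layer. Fourier inversion gives
$$\mathbb P(\pi=\rho)=\frac1{K!}\sum_\lambda d_\lambda\Lambda_\lambda\chi_\lambda(\rho).\tag{3}$$

Let $L(\rho)=K!\,\mathbb P(\pi=\rho\mid\text{traffic})$. Under $\mathbb Q$, the argument $\rho$ is uniform and independent of the traffic. Then
$$\mathbb E_{\mathbb Q}L^2=\sum_\lambda d_\lambda^2\Lambda_\lambda.\tag{4}$$
Indeed, if $A_1,\dots,A_t$ are the projections, Plancherel's formula gives the $\lambda$-component of $L$ squared norm $d_\lambda\operatorname{tr}(A_1\cdots A_tA_t\cdots A_1)$. Use $A_s^2=A_s$ and take expectations from the middle outwards.

### A.2 Proof of Lemma 4.3

Let $u_j=\mathbb P(D\ge j)$. For $j\ge1$,
$$\mathbb P(D=j)=e^{-p}p^{j-1}\frac{(1-p)j+p^2}{j!},\qquad \frac{\mathbb P(D=j+1)}{\mathbb P(D=j)}\le\min\Big\{\frac1{j+1},\frac pj\Big\}.$$
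The bound $1/(j+1)$ reduces to $(1-p)^2(j-p)\ge0$, and the bound $p/j$ is immediate. With $\zeta=\min\{1/3,p/2\}$, it follows that
$$u_j\le6\zeta u_2/j!\le2u_2/j!\qquad(j\ge3).\tag{5}$$

*Part 1.* We have $G_0=G_1=1$ and $G_j=(1-x)G_{j-1}+x^j/j!$. For $j\ge2$, the last two terms of $G_{j-1}$ give $G_{j-1}\ge x^{j-2}/(j-1)!$. Thus $G_j\le(1-x+x^2/j)G_{j-1}$, and
$$\mathbb E\log G_D(x)+hx\le\sum_{j\ge2}u_j\log\big[j^x(1-x+x^2/j)\big].$$
The exponential series gives $j^x\le1+(j-1)x-(j-1-\log j)x(1-x)$. Multiply by $1-x+x^2/j$, and bound this factor below by $1-x$ in the subtracted term. The result is
$$j^x(1-x+x^2/j)\le1+x(1-x)e_j(x),$$
where
$$e_j(x)=(1-x)(\log j-1)+x(j-3+1/j).$$
Here $e_2\le-0.3$, and $e_j\le j-8/3$ for $j\ge3$. Since $\sum_{j\ge3}(j-8/3)/j!<0.14$, (5) yields $\sum_{j\ge2}u_je_j(x)<0$. This proves part 1.

*Part 2.* Since $\sum_{j\ge1}u_j=\mathbb ED=1$, the last inequality at $x=0$ says that $h<1-\beta$. Hence $h<\gamma$. Also $b!\ge b^{b/2}$, so $2h\ge\mathbb E[D\log D]$. This exceeds $\gamma$ by strict Jensen's inequality conditional on $D\ge1$.

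*Part 3.* By (5) and $\sum_{j\ge3}6\log(j-1)/j!<1.06$,
$$h-\beta h'=\sum_{j\ge3}u_j\log(j-1)\le1.06\,\zeta u_2 .$$
Both $e^p-p$ and $p/(e^p-p)$ increase on $(0,1]$. Comparing with their values at $p=2/3$ gives
$$(1-\beta)/\beta=p/(e^p-p)\ge1.56\,\zeta .$$
Since $\beta h'\ge u_2\log2$, we get $(1-\beta)h'\ge1.08\,\zeta u_2>h-\beta h'$. ∎

### A.3 Key Lemmas

**Lemma A.1 (One pass).** *For a typical partition and large $K$, the following hold uniformly in $\lambda$.*

1. *If $\lambda_1=K-j$ with $j\le K/3$, then $\beta_\lambda\le\big(\frac{N+j}{K-2j}\big)^j$. Moreover, $\sum_{\lambda_1=K-j}d_\lambda^2\le K^{2j}/j!$.*
2. *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that $\beta_\lambda\le e^{-c_\delta K}$ whenever $\lambda_1\le(1-\delta)K$.*
3. *Let $m$ be the number of cells of $\lambda$ in rows shorter than $K/\log^2K$. Then $d_\lambda\le K^{m/2+o(K)}$ and $\beta_\lambda\le e^{-hm+o(K)}$.*

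*Proof. Part 1.* Let $\bar\lambda$ be $\lambda$ without its first row. A semistandard tableau of given content is determined by its part in $\bar\lambda$. That part is determined by its standardization and its own content. So the rank is at most $d_{\bar\lambda}\binom{N+j-1}{j}$. Also
$$d_{\bar\lambda}\binom{K-j}j\le d_\lambda\le d_{\bar\lambda}\binom Kj,$$
where the lower bound counts standard tableaux whose first row starts with $1,\dots,j$. Both claims follow, using $\sum d_{\bar\lambda}^2=j!$.

*Enlarging a block.* Work in the representation of any shape $\mu\vdash m$. Let $A$ be the projection of a partition in which $s+1,\dots,m$ are singletons. Joining $s+1$ to a block $B\subseteq[s]$ of size $b$ gives the projection
$$A'=\frac1{b+1}A\Big(I+\sum_{i\in B}(i\ \,s{+}1)\Big).$$
Permutations of $\{s+1,\dots,m\}$ commute with $A$. Hence $\operatorname{tr}(A\,(i\ \,s{+}1))=\operatorname{tr}(AX_i)/(m-s)$, where $X_i=\sum_{k>s}(i\,k)$.

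The operator $X_i$ is conjugate to a Jucys–Murphy element. Its eigenvalues are contents of cells of $\mu$, and so are at most $\mu_1$. Since $A$ is positive semidefinite,
$$\operatorname{tr}A'\le\frac{1+b\mu_1/(m-s)}{b+1}\operatorname{tr}A.\tag{6}$$

*Part 2.* Splitting blocks can only increase the rank. Keep $\lfloor\min\{N_2,\delta K/4\}\rfloor$ pairs, which is a positive proportion of $K$, and split everything else into singletons. By (6) with $\mu=\lambda$, each pair multiplies the rank by at most $\frac12\big(1+\frac{1-\delta}{1-\delta/2}\big)<1$.

*Part 3.* Let $\kappa$ and $\mu$ consist of the long and short rows of $\lambda$. There are at most $\log^2K$ long rows, so
$$d_\lambda\le\binom Kmd_\kappa d_\mu\le2^K(\log^2K)^K\sqrt{m!}.$$

For a lower bound we use the hook length formula. Attaching $\mu$ below $\kappa$ lengthens the hook at $(i,j)\in\kappa$ by the column length $\mu'_j$, starting from at least $\lambda_i-j+1$. Chebyshev's sum inequality gives
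$$\sum_{j\le\lambda_i}\frac{\mu'_j}{\lambda_i-j+1}\le\frac m{\lambda_i}(1+\log K).$$
Summing over the long rows shows that $d_\lambda\ge\binom Kmd_\kappa d_\mu\,e^{-O(\log^5K)}$.

A semistandard tableau of shape $\lambda$ splits into tableaux of shapes $\kappa$ and $\mu$. Fix the content $(m_B)$ of the second, where $0\le m_B\le|B|$ and $\sum_Bm_B=m$. There are at most $d_\kappa$ choices for the first. By iterating (6), the number of choices for the second is at most
$$\frac{d_\mu}{\prod_Bm_B!}\prod_{u=1}^K\Big(1+\frac{K/\log K}u\Big)=\frac{d_\mu\,e^{o(K)}}{\prod_Bm_B!}.$$
With $x=m/K$, we have $\binom Km^{-1}\le(K+1)x^m(1-x)^{K-m}$. Therefore
$$\beta_\lambda\le e^{o(K)}\sum_{(m_B)}\prod_B\frac{x^{m_B}(1-x)^{|B|-m_B}}{m_B!}\le e^{o(K)}\prod_BG_{|B|}(x).$$
Since $1/b!\le G_b\le1$, (1) applies to $\log G_b$. Lemma 4.3(1) completes the proof. ∎

**Lemma A.2 (Leakage of one layer).** *Let $c>1/h$. For every $\epsilon>0$,*
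$$\log\mathbb E_{\mathbb Q}L^2\le zK^\epsilon+K^{-\omega(1)}.$$
*If also $z\to0$, then*
$$L(\rho)=1+\frac{K-1}K\sum_ia_{i\rho(i)}+R .$$
*Under $\mathbb Q$, the middle term has second moment $(1+o(1))z$, and $\mathbb E_{\mathbb Q}R^2=o(z)$.*

*Proof.* Fix a small $\delta>0$. If $\lambda_1\le(1-\delta)K$, Lemma A.1(2,3) gives
$$d_\lambda^2\Lambda_\lambda\le K^{\,m-\max\{chm,\ cc_\delta K\}+o(K)}.$$
Since $ch>1$, this is at most $K^{-c'K}$ for some $c'>0$. There are at most $2^K$ shapes, so these terms contribute $K^{-\omega(1)}$ to (4).

For $j\le\delta K$, Lemma A.1(1) bounds the contribution of the shapes with $\lambda_1=K-j$ by
$$\big(2z\,e^{Ctj/K}\big)^j/j!\,.$$
Choose $\delta$ so that $2e^{Ct\delta}\le K^\epsilon$. Summing over $j$ gives the first claim.

Now let $z\to0$ and $\epsilon=1/4$. The terms with $2\le j\le\sqrt K$ sum to $O(z^2)$, and those with $j>\sqrt K$ sum to $K^{-\omega(1)}=o(z)$. The component of shape $(K-1,1)$ is $(K-1)(\sum_iM_{i\rho(i)}-1)$, which is the stated middle term. For this shape $\beta_\lambda=(N-1)/(K-1)$, so its second moment is $(1+o(1))z$. ∎

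**Lemma A.3 (Large entries are negligible).** *Let $c>1/h$. Fix a row $i$, let $v_t=M_{i\cdot}-\mathbf 1/K$, and let $a=a_{iJ}$ for an independent uniform column $J$. There is $r\in(2,3)$ such that*
$$\mathbb Ea=0,\qquad\mathbb Ea^2=(1+o(1))w,\qquad\mathbb E|a|^r=o(w),\qquad\mathbb E\|v_t\|_2^r=O(\beta^{tr/2}).$$

*Proof.* Let $\varphi(r)=\mathbb E[D^{2-r};D\ge1]$. Then $\varphi(2)=\beta$ and $(\log\varphi)'(2)=-h'$. By Lemma 4.3(2,3), we can fix $r\in(2,3)$ with
$$\varphi(r)<\beta e^{-h(r-2)}=q\beta^{r/2},\qquad\text{where } q=e^{-(h-\gamma/2)(r-2)}<1.$$

We need three estimates for one pass applied to a fixed vector $v\perp\mathbf 1$. First, Schur's lemma gives $\mathbb E\|v\Pi\|_2^2=\frac{N-1}{K-1}\|v\|_2^2$.

Second, let $T_i$ be the sum of $v_k^2$ over the block of $i$. Exchanging the labels $i$ and $k$ changes $\|v\Pi\|_2^2$ by at most $T_i+T_k$. By (2), Cauchy–Schwarz and (1),
$$\operatorname{Var}\|v\Pi\|_2^2\le\mathbb E\sum_iT_i^2\le\mathbb E\sum_B|B|^2\sum_{k\in B}v_k^4\le C\|v\|_4^4\le C\|v\|_r^4.\tag{7}$$

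Third, Taylor's formula and subadditivity of $|x|^{r-2}$ give
$$|x+y|^r\le|x|^r+r|x|^{r-2}xy+3|x|^{r-2}y^2+|y|^r.$$
A sum of $b$ independent copies of a centered variable $X$ therefore has $r$th absolute moment at most $b\,\mathbb E|X|^r+3(b\,\mathbb EX^2)^{r/2}$. Apply this and Hoeffding's comparison to $\|v\Pi\|_r^r=\sum_B|B|^{1-r}|\sum_{k\in B}v_k|^r$. We obtain
$$\mathbb E\|v\Pi\|_r^r\le(\varphi(r)+o(1))\|v\|_r^r+3K^{1-r/2}\|v\|_2^r.\tag{8}$$

Now let $v_s$ be row $i$ of $\Pi_1\cdots\Pi_s$ minus $\mathbf 1/K$. Let $b_s$ be the product of $(N-1)/(K-1)$ over the first $s$ passes. Then $W_s=\|v_s\|_2^2/b_s$ is a martingale with $W_0=1-1/K$. Since $a_{ij}=Kv_t(j)$, this gives the first two claims.

Put $Y_s=\mathbb E\|v_s\|_r^r/b_s^{r/2}$ and $U=\max_{s\le t}\mathbb EW_s^{r/2}$. By (8), for large $K$,
$$Y_{s+1}\le qY_s+CK^{1-r/2}U,\qquad\text{so}\qquad Y_s\le q^s+CK^{1-r/2}U.$$
By (7) and Jensen's inequality, $\mathbb E|W_{s+1}-W_s|^{r/2}\le CY_s$. The von Bahr–Esseen inequality now gives $U\le C+CtK^{1-r/2}U$. Hence $U=O(1)$, which is the fourth claim.

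Finally,
$$\mathbb E|a|^r=K^{r-1}b_t^{r/2}Y_t\le Cw(Ke^{-ht})^{r-2}+Cw^{r/2}=o(w),$$
because $c\gamma>ch>1$. ∎

### A.4 Proof of Theorem 1

*Part 1.* Consider one layer and write $g_s=\sigma_s\cdots\sigma_1$, with $g_0$ the identity. Then $\pi^{-1}\Omega$ is the product, for $s=t,\dots,1$, of the sets
$$g_s^{-1}S_{\mathcal P_s}g_{s-1}=S_{g_{s-1}^{-1}\mathcal P_s}.$$
The partitions $g_{s-1}^{-1}\mathcal P_s$ are again independent and uniform with the given block sizes. So $\pi^{-1}\Omega$ has the same law as $\Omega$.

Put $u=ch<1$. Given the traffic, every element of $\Omega$ has probability at least $\prod_s|S_{\mathcal P_s}|^{-1}=K^{-uK+o(K)}$. Thus, for fixed $\rho$,
$$\mathbb P(\pi\rho\in\Omega)=\mathbb P(\rho\in\Omega)\le K^{uK+o(K)}\,\mathbb P(\pi=\rho).$$

Suppose $\rho$ moves at least $\delta K$ points. It has at most $(1-\delta/2)K$ cycles, so its centralizer has size at most $K^{(1-\delta/2)K}$. By column orthogonality, this size bounds $\chi_\lambda(\rho)^2$. We also have $|\chi_\lambda(\rho)|\le d_\lambda$. Inserting these bounds and Lemma A.1(3) into (3), with $x=m/K$, gives
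$$\begin{aligned}\frac{\log\mathbb P(\pi\rho\in\Omega)}{K\log K}&\le\max_{0\le x\le1}\Big[u-1+\frac x2+\frac{\min\{x,1-\delta/2\}}2-ux\Big]+o(1)\\&=-\min_{0\le x\le1}\Big[(1-x)(1-u)+\frac{(x-1+\delta/2)_+}2\Big]+o(1)\\&\le-\frac\delta2\min\Big\{1-u,\frac12\Big\}+o(1).\end{aligned}$$

A candidate $\hat\tau$ is consistent exactly when $\pi_l\rho\in\Omega_l$ for all $l$, where $\rho=\tau\hat\tau^{-1}$. The layers are independent and $n\to\infty$. A union bound over the $K!$ candidates shows that, with probability $1-o(1)$, no candidate with at least $\delta K$ errors is consistent. Since $\tau$ is consistent and $\delta$ is arbitrary, part 1 follows.

*Part 2.* By simulating passes, we may assume $1/h<c<(1+\alpha)/\gamma$. Fix a model and a layer. For a function $\psi$, let $E_1\psi$ be the mean of $\psi(a_{i,y(k)})$ when $i$ is the owner, and $E_0\psi$ its mean when $i$ is not. By symmetry, and because the columns of $M$ sum to one,
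$$E_1\psi=\mathbb E[(1+a)\psi(a)],\qquad E_1\psi+(K-1)E_0\psi=K\,\mathbb E\psi(a).$$

Take $f(a)=\min\{a,1\}$, which lies in $[-1,1]$. Lemma A.3 gives
$$E_1f=\mathbb Ea^2-\mathbb E(a^2-1)_+=(1+o(1))w.$$
Since $\mathbb Ef(a)\le\mathbb Ea=0$, it follows that $E_0f\le0$. Moreover, $E_1f^2$ and $E_0f^2$ are both at most $2\mathbb Ea^2$.

By Bernstein's inequality over the layers, any given score lies on the wrong side of $nw/2$ with probability at most $e^{-nw/C}$. Here $nw=K^{1+\alpha-c\gamma+o(1)}$ is a positive power of $K$. A union bound over the $K^2$ scores proves part 2.

*Part 3.* The mutual information $I$ between $\tau$ and the view is at most the relative entropy of the real view given $\tau$ with respect to the ideal view. By Jensen's inequality and Lemma A.2,
$$I\le\sum_l\mathbb E_{\mathbb Q}[L_l\log L_l]\le\sum_l\log\mathbb E_{\mathbb Q}L_l^2\le K^{2+\alpha-c\gamma+\epsilon+o(1)}+o(1).$$
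Since $c\gamma>1+\alpha$, a small $\epsilon$ gives $I=o(K)$.

A guess independent of $\tau$ is correct on at least $j$ models with probability at most $\binom Kj(K-j)!/K!=1/j!$. By Fano's inequality, any attack achieves this with probability at most $(I+\log2)/\log j!$. For $j=\lceil\delta K\rceil$, this tends to zero for every $\delta>0$. ∎

### A.5 Proof of Theorem 2

First let $0<\theta<\infty$. Then $c=(2+\alpha)/\gamma>1/h$ and $z\sim\theta/n\to0$.

Fix the traffic of one layer and let $\rho$ be uniform. Put
$$Z=\sum_ia_{i\rho(i)},\qquad V=\sum_ia_{i\rho(i)}^2,\qquad m_u=\frac1K\sum_{i,j}|a_{ij}|^u .$$
Let $\Delta_{ik}$ be the change in $Z$ under the transposition $(i\,k)$. Then $K^{-1}\sum_{i,k}\Delta_{ik}^2\le8(V+m_2)$. Since $\mathbb EZ=0$, applying (2) to $Z$ gives $\mathbb EZ^2\le4m_2$.

Next apply (2) to $|Z|^{r/2}$, with $r$ from Lemma A.3. Use
$$(|x|^{r/2}-|y|^{r/2})^2\le C(|x|^{r-2}+|y|^{r-2})(x-y)^2,$$
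the symmetry of each transposition, and Hölder's inequality. This gives
$$\mathbb E|Z|^r\le Cm_2^{r/2}+C\,(\mathbb E|Z|^r)^{1-2/r}\big(\mathbb E(V+m_2)^{r/2}\big)^{2/r}.$$

Given $\rho(i)$, the other terms of $V$ have total mean at most $2m_2$. Write $V^{r/2}=\sum_ia_{i\rho(i)}^2V^{r/2-1}$. Subadditivity and concavity of $x^{r/2-1}$ then give $\mathbb EV^{r/2}\le m_r+Cm_2^{r/2}$. Hence
$$\mathbb E|Z|^r\le C(m_r+m_2^{r/2}).$$

Now average over the traffic. Lemma A.3 gives $\mathbb Em_r=o(z)$. With Jensen's inequality over the rows, it also gives $\mathbb Em_2^{r/2}=O(z^{r/2})=o(z)$. Therefore $\mathbb E_{\mathbb Q}|Z|^r=o(z)$.

Under $\mathbb Q$, the variables $\xi_l=L_l-1$ are independent and centered. By this moment bound and Lemma A.2, they satisfy Lindeberg's condition and $\sum_l\mathbb E_{\mathbb Q}\xi_l^2\to\theta$. Thus $\sum_l\xi_l$ converges in law to $\sqrt\theta X$, with $X$ standard normal. Also $\sum_l\xi_l^2\to\theta$ and $\max_l|\xi_l|\to0$ in probability.

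Expanding the logarithm shows that the likelihood ratio $\prod_lL_l$ converges in law to $e^{\sqrt\theta X-\theta/2}$. Consequently
$$d(t)=\mathbb E_{\mathbb Q}\Big(1-\prod_lL_l\Big)_+\longrightarrow\mathbb E\big(1-e^{\sqrt\theta X-\theta/2}\big)_+=2\Phi(\sqrt\theta/2)-1.$$

Finally, $d(t)$ is non-increasing in $t$, since an extra pass can be simulated on either view. For any $\theta_0>0$, compare $t$ with the integer $t'$ for which $nK^2\beta^{t'}\in(\beta\theta_0,\theta_0]$, passing to convergent subsequences. Letting $\theta_0\to0$ or $\theta_0\to\infty$ gives the cases $\theta=0$ and $\theta=\infty$. ∎

### A.6 Proof of Proposition 3

There is now a single permutation $\pi$. Since $\tau$ is uniform, $y=\pi\tau$ is independent of $\pi$ and the traffic. The posterior probability that client $i$ owns model $k$ is therefore $M_{i,y(k)}$.

Put $\beta_K=(\mathbb EN-1)/(K-1)$, which tends to $\beta$. Each pass multiplies the expected squared norm of a vector orthogonal to $\mathbf 1$ by $\beta_K$. So, for every column $j$,
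$$\mathbb E\max_iM_{ij}\le\frac1K+\Big(\mathbb E\|M_{\cdot j}-\mathbf 1/K\|_2^2\Big)^{1/2}\le\frac1K+\beta_K^{t/2}.$$
The left side is the best possible probability of naming the owner of a given model. ∎
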